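# Globally Optimal Edge-Assisted Information Selection Under a Per-Slot Bandwidth Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server is to learn the classification and transmission rules of a sensor from the observations that the sensor transmits. Burago and Levorato gave a stochastic recursion for this problem that meets the bandwidth constraint and necessary optimality conditions along subsequences. We construct a procedure whose whole sequence of rules almost surely approaches the global optimum. For rules of dimension $d$, the error in slot $t$ is of order $\sqrt{d\log(t/d)/t}$. With any prescribed confidence, the channel access probability stays within its limit from the first slot on. Neither smoothness nor a model of the labels is needed. We also prove that the rate is minimax optimal, including the logarithm.**

***Index Terms*—Internet of Things, information selection, probability constraints, selective feedback, minimax rates.**

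## I. Introduction

A sensor on a slow wireless link must decide which observations are worth sending. An edge server can teach it to do so, but sees only what the current rule lets through. Burago and Levorato [1] posed this task as risk minimization under a constraint on the transmission probability. Their main result [1, Theorem 4] states that a penalized criterion converges almost surely, and that the constraint and certain first-order conditions are attained on subsequences. It does not say whether the limit is optimal, how soon it is approached, or whether the channel is overloaded meanwhile. Their later work [2] and gradient methods for stochastic constraints [3], [4] also give only local guarantees on nonconvex problems.

Global guarantees are known in learning with one-sided feedback [5] and in contextual bandits, where the learner sees the features of every observation. Without constraints, cumulative regret $O(\sqrt{dT\log T})$ is attainable for VC dimension $d$ [6]. Budgets on total consumption can also be handled [7]. For a constraint imposed in every round, the closest model-free result is that of Bechavod et al. [8]. They obtain regret of order $\sqrt T$ with a violation of order $T^{-1/4}$ per round, which is optimal for their fairness constraint. Exact feasibility is obtained in [9], [10] under correctly specified models of rewards and costs. Bounds on every individual iterate are studied in [11] for unconstrained problems.

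In this paper, we show that the problem of [1] admits global optimality of every late iterate, zero violation and the optimal rate simultaneously, although withheld features are never seen. The sensor keeps the rules of [1]. Its only new duty is to forward a vanishing random fraction of the observations, and we prove that this cannot be avoided. The price is computation at the edge, which handles a number of candidates exponential in $d$, whereas a step of [1] is cheap.

Several tools are borrowed. Elimination with a low-variance mixture of policies is due to Dudík et al. [12]. Computing such a mixture by multiplicative weights appears in Erez et al. [13]. Discretizing a VC class on a sample is used in [6], and retreating toward a safe action is standard in safe bandits [9]. What we add is a way to evaluate infeasible rules while installing only feasible ones, an audit that yields almost-sure convergence, and the lower bound.

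## II. Information Selection Problem

Observations $z_t$ are i.i.d. with an unknown law $P$. Each has features $x=\chi(z)$ and a reference decision $y\in\{0,1\}$, which only the edge can evaluate. A decision function gives a score $u=f(x,\theta)$, scaled to lie in $[0,1]$. A *rule* is an element of

$$\mathcal T=\{\tau=(\theta,\eta_0,\eta_1):\ \theta\in\Theta,\ 0\le\eta_0\le\eta_1\le1\}.$$

It transmits on $A_\tau=\{x:u>\eta_0\}$ and declares a positive when $u>\eta_1$. Put $\varphi(\tau)=P(A_\tau)$ and $U(\tau)=\mathbb E\,\ell(\tau,z)$, where $\ell$ is either of

$$\ell=(u-\eta_0)_+\big[(1-y)(u-\eta_1)_++y(\eta_1-u)_+\big],\tag{1}$$

$$\ell=\tfrac12\big(\mathbb 1[u>\eta_0]+(1-2y)\mathbb 1[u>\eta_1]\big).\tag{2}$$

The loss (1) gives the risk of [1]. Under (2), the probability of misclassification is $2U-\varphi+P(y=1)$, so at fixed $\varphi$ this loss measures the classification error itself.

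Let $\varphi_*\in(0,1)$ be the bandwidth limit. A *silent* rule, with $\eta_0=\eta_1=1$, has zero risk. As in the penalty of [1], the target is therefore the best rule that uses the whole bandwidth. Its risk is $U_*(\varphi_*)$, where

$$U_*(s)=\inf\{U(\tau):\varphi(\tau)=s\}\quad(0\le s\le1),\qquad U_*(s)=1\quad(s>1).$$

We make two assumptions.

- **(A1)** For every $\theta$, the distribution of $f(x,\theta)$ has no atoms.
- **(A2)** The sets $\{(x,s):f(x,\theta)-\eta>s\}$, for $\theta\in\Theta$ and $\eta\in[0,1]$, have VC dimension at most $d\ge1$.

The linear rules of [1] are $f=\frac12(1+\langle x,\theta\rangle/\|\theta\|)$ on the unit ball of $\mathbb R^p$, with $\Theta$ the unit sphere. They satisfy (A2) with $d=p+1$, and (A1) whenever $x$ has a density. As usual in VC theory, suprema and selections are taken to be measurable.

Before slot $t$, a *protocol* chooses a rule $\tau_t$ and a number $\rho_t\in[0,1]$, using the edge's past record and independent randomness. With probability $\rho_t$, independently of $z_t$, the slot is a *pilot*. Its indicator $\xi_t$ is known to both sides. The edge receives $z_t$ exactly when $\xi_t=1$ or $x_t\in A_{\tau_t}$. Thus the channel access probability, pilots included, is

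$$a_t=\rho_t+(1-\rho_t)\varphi(\tau_t).$$

A *trimming* of $\tau$ is a rule $(\theta,\eta,\max\{\eta,\eta_1\})$ with $\eta_0\le\eta\le1$. A trimming of a trimming of $\tau$ is again a trimming of $\tau$. Write $D(v,v')=|v-v'|+|\mathbb 1[v>0]-\mathbb 1[v'>0]|$.

**Lemma 1.** *For both losses:*

1) $0\le\ell(\tau,z)\le\mathbb 1[x\in A_\tau]$;
2) $|\ell(\tau,z)-\ell(\tau',z)|\le\sum_{i=0,1}D(u-\eta_i,\,u'-\eta_i')$;
3) *trimming does not increase the loss, and the trimmings of $\tau$ attain every value of $\varphi$ in $[0,\varphi(\tau)]$. In particular, $U_*$ is nondecreasing.*

*Proof.* The two factors of (1) lie in $[0,1]$ and are 1-Lipschitz in $u-\eta_0$ and $u-\eta_1$, respectively. This gives the first two claims for (1). For (2) they are immediate.

After trimming at $\eta$, the loss vanishes on $\{u\le\eta\}$. On $\{u>\eta\}$, the loss (2) is unchanged and neither factor of (1) grows. Finally, $P(u>\eta)$ is continuous in $\eta$ by (A1) and vanishes at $\eta=1$. □

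## III. Selective-Feedback Challenges

Suppose that only rules from a given nonempty set $Q\subseteq\mathcal T$ may be installed. Fix integers $m\ge4$ and $H\ge\max\{d,400\}$, and put

$$\gamma=1/m,\qquad L=m^2H,\qquad K=(2eL/d)^{2d},\qquad \varepsilon=Ke^{-H/400}.\tag{3}$$

With $\rho_t=\gamma$, the pilots of $L$ slots alone give estimates of accuracy about $\sqrt\gamma$. We reach accuracy $\gamma$ in three consecutive phases of $L$ slots each, all with $\rho_t=\gamma$. Any one rule from $Q$ is installed during the first two. Probabilities in each lemma are conditional on everything preceding its phase.

### A. Reduction to Finitely Many Rules

In the first phase, attach to each slot an independent level $s_t$. It equals $0$ with probability $1/3$ and is otherwise uniform on $[-1,1]$. Put two rules in the same *cell* if their indicators $\mathbb 1[f(x_t,\theta)-\eta_i>s_t]$, $i=0,1$, agree on all pilots. By Sauer's lemma, a class of VC dimension at most $d$ has at most $(en/d)^d$ traces on $n\ge d$ points. Hence there are at most $K$ cells.

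**Lemma 2.** *With probability at least $1-2\varepsilon$, any two rules in one cell satisfy*

$$P(A_\tau\triangle A_{\tau'})\le\gamma/8,\qquad |U(\tau)-U(\tau')|\le\gamma/4.\tag{4}$$

*Proof.* We use the net theorem of [14]. If a class has at most $\Gamma$ traces on any $2L$ points and $\alpha L\ge8$, then $L$ i.i.d. points miss some member of measure greater than $\alpha$ with probability at most $2\Gamma\,2^{-\alpha L/2}$.

Apply it to the triples $(x_t,s_t,\xi_t)$ and the sets

$$\big\{\xi=1,\ \ \mathbb 1[u-\eta>s]\ne\mathbb 1[u'-\eta'>s]\big\},$$

with $\Gamma=K$ and $\alpha=\gamma^2/24$. The failure probability is at most $2K2^{-H/48}\le2\varepsilon$. Such a set has measure $\frac\gamma3\mathbb E D(u-\eta,u'-\eta')$. So within a cell, $\mathbb ED\le\gamma/8$ for both thresholds, and Lemma 1 gives (4). □

### B. Choice of the Installed Rules

Let $\mathcal N$ contain one rule of $Q$ from each cell that meets $Q$. Number the slots of the second phase $1,\dots,L$, and give each $\tau\in\mathcal N$ the weight $\omega_1(\tau)=1$. Let $\mu_t$ be the distribution proportional to $\omega_t$, let $c_t(x)=\mu_t\{\tau:x\in A_\tau\}$, and update

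$$\omega_{t+1}(\tau)=\omega_t(\tau)(1+g_t(\tau)),\qquad g_t(\tau)=\frac{\xi_t\,\gamma\,\mathbb 1[x_t\in A_\tau]}{\gamma+c_t(x_t)}\in[0,1].$$

Only pilots enter this update. At the end of the phase, draw a list of $mH$ rules independently from $\frac1L\sum_t\mu_t$. Let $c(x)$ be the fraction of the list that transmits $x$, and define

$$\pi(x)=\gamma+(1-\gamma)c(x),\qquad V(\tau)=\int_{A_\tau}\frac{dP}{\pi}.$$

Since $\pi\ge\gamma$, all rules satisfy

$$V(\tau)\le m\varphi(\tau),\qquad V(\tau)\le V(\tau')+mP(A_\tau\setminus A_{\tau'}).\tag{5}$$

**Lemma 3.** *If (4) holds, then with probability at least $1-3\varepsilon$, $V(\tau)\le23$ for all $\tau\in Q$.*

*Proof.* In slot $t$, the total weight is multiplied by

$$1+\xi_t\gamma\,\frac{c_t(x_t)}{\gamma+c_t(x_t)}\le1+\xi_t\gamma.$$

Its final expectation is thus at most $K(1+\gamma^2)^L\le Ke^H$. Except with probability $Ke^{-H}$, it is at most $e^{2H}$. As $1+g\ge2^g$ on $[0,1]$, we then have $\sum_tg_t(\tau)\le3H$ for all $\tau\in\mathcal N$.

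The conditional mean of $g_t(\tau)$ is $\bar g_t(\tau)=\gamma^2\int_{A_\tau}dP/(\gamma+c_t)$. Since $e^{-g}\le1-g/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\bar g_i/2-g_i)$ is a supermartingale. Except with a further probability $Ke^{-H}$, its final value is at most $e^H$ for all $\tau\in\mathcal N$. Then $\sum_t\bar g_t(\tau)\le8H$. With $\bar c=\frac1L\sum_tc_t$, Jensen's inequality gives

$$\int_{A_\tau}\frac{dP}{\gamma+\bar c}\le8\qquad(\tau\in\mathcal N).$$

Let $\mathcal B=\{x:\gamma+c(x)<(\gamma+\bar c(x))/2\}$. Membership in $\mathcal B$ requires $\bar c(x)>\gamma$ and $c(x)<\bar c(x)/2$. For fixed $x$, Chernoff's bound shows that this has probability at most $e^{-H/8}$. By Fubini's theorem and Markov's inequality, $P(\mathcal B)\le\gamma$ except with probability $me^{-H/8}\le\varepsilon$.

Outside the three exceptional events, $\int_{A_\tau}dP/(\gamma+c)\le16+1$ on $\mathcal N$. As $\pi\ge\frac34(\gamma+c)$, we get $V\le68/3$ on $\mathcal N$. By (4) and (5), passing to $Q$ adds at most $1/8$. □

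### C. Estimation From Transmitted Observations

In the third phase, install each rule on the list for $m$ slots. Let $I_t$ indicate a transmission. Choose beforehand one representative in every cell, write $\tau^\circ$ for the representative of $\tau$, and put

$$\widehat\varphi(\tau)=\frac1L\sum_t\frac{I_t\,\mathbb 1[x_t\in A_{\tau^\circ}]}{\pi(x_t)},\qquad \widehat U(\tau)=\frac1L\sum_t\frac{I_t\,\ell(\tau^\circ,z_t)}{\pi(x_t)}.\tag{6}$$

**Lemma 4.** *If (4) holds, then with probability at least $1-8\varepsilon$, every $\tau\in\mathcal T$ satisfies*

$$\max\{|\widehat\varphi(\tau)-\varphi(\tau)|,\,|\widehat U(\tau)-U(\tau)|\}\le\min\big\{\sqrt\gamma,\ \gamma\max\{1,V(\tau)/39\}\big\}.$$

*Proof.* The probability of transmitting $x$, averaged over the phase, is $\pi(x)$. So the estimates (6) have means $\varphi(\tau^\circ)$ and $U(\tau^\circ)$. Their summands are independent and lie in $[0,m]$. By Lemma 1, their second moments sum to at most $LV(\tau^\circ)$. Bernstein's inequality bounds the probability of a deviation larger than $h$ by

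$$2\exp\Big(-\frac{Lh^2}{2V(\tau^\circ)+2mh/3}\Big).$$

For $h=\frac\gamma2\max\{1,V(\tau^\circ)/40\}$, this is at most $2e^{-H/322}$. For $h=\sqrt\gamma/2$, it is at most $2e^{-H/9}$, because $V\le m$.

Take a union bound over the cells, the two estimates and the two values of $h$. Replacing $\tau^\circ$ by $\tau$ changes each mean by at most $\gamma/4$, and $V(\tau^\circ)\le V(\tau)+1/8$. The claim follows. □

## IV. Global Optimization Algorithm

Let $\delta\in(0,1)$. Put $m_k=2^{k-1}\lceil4/\varphi_*\rceil$ and $\gamma_k=1/m_k$, so that $4\gamma_1\le\varphi_*\le5\gamma_1$. Let $H_k$ be the least integer $H\ge\max\{d,400\}$ for which (3), with $m=m_k$, gives $13\varepsilon\le\delta\gamma_k$. Then $H_k$ is nondecreasing. Taking logarithms and using $\log v\le v/1600+\log1600$, we get

$$H_k\le C_0\big(d\log m_k+\log(1/\delta)\big)\tag{7}$$

for an absolute constant $C_0$.

**Algorithm 1.** *A run starts with $S_1=\mathcal T$, $b_0=1$, and $Q_1$ consisting of one silent rule. In its epoch $k=1,2,\dots$:*

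1) *Execute the three phases with $(Q,m,H)=(Q_k,m_k,H_k)$, obtaining $\widehat\varphi_k$ and $\widehat U_k$.*

2) *Compute*

$$\begin{aligned}
B_k&=\{\tau\in S_k:\ \varphi_*-\gamma_k\le\widehat\varphi_k(\tau)\le\varphi_*+3\gamma_k\},\\
b_k&=\min\Big(\{b_{k-1}\}\cup\{\widehat U_k(\tau)+\gamma_k:\ \tau\in B_k,\ \widehat\varphi_k(\tau)\ge\varphi_*+\gamma_k\}\Big),\\
R_k&=\{\tau\in B_k:\ \widehat U_k(\tau)\le b_k+\gamma_k\},\\
S_{k+1}&=\{\text{all trimmings of rules in }R_k\},\\
Q_{k+1}&=\{\tau\in S_{k+1}:\ \varphi_*-4\gamma_k\le\widehat\varphi_k(\tau)\le\varphi_*-2\gamma_k\}.
\end{aligned}$$

3) *For each $\tau$, consider the pairs $(s,v)\in[0,1]^2$ and their distance from $(\widehat\varphi_k(\tau),\widehat U_k(\tau))$ in the maximum norm. Let $\mathcal E_k(\tau)$ contain the pairs at distance at most $\gamma_k\max\{1,s/(2\varphi_*)\}$. Let $\mathcal F_k(\tau)$ contain those at distance at most $\sqrt{\gamma_k}$.*

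4) *Start a new run if $Q_{k+1}=\varnothing$, or if $\mathcal E_j(\tau)\cap\mathcal F_k(\tau)=\varnothing$ for some $j\le k$ and $\tau\in S_j$.*

The number $b_k$ bounds the optimal risk from above. It comes from rules that use at least the allowed bandwidth, and these are never installed. They can still be evaluated, because their trimmings are covered by the installed rules and the remaining thin layer is covered by the pilots. Step 4 is the audit: it checks old precise estimates against new rough ones.

For a given run, let $E_k$ be the event that $(\varphi(\tau),U(\tau))\in\mathcal E_k(\tau)$ for all $\tau\in S_k$. Let $F_k$ be the event that $(\varphi(\tau),U(\tau))\in\mathcal F_k(\tau)$ for all $\tau\in\mathcal T$.

**Lemma 5.** *If $E_1,\dots,E_k$ hold, then:*

1) *$Q_{k+1}\ne\varnothing$, and for each $\tau\in S_{k+1}$ there is $\tau'\in Q_{k+1}$ with $P(A_\tau\setminus A_{\tau'})\le7\gamma_k$;*
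2) *every $\tau\in Q_{k+1}$ satisfies*

$$\varphi_*-5\gamma_k\le\varphi(\tau)\le\varphi_*-\gamma_k,\qquad U(\tau)\le U_*(\varphi_*+2\gamma_k)+4\gamma_k.$$

*Proof.* Each $S_j$ is closed under trimming, so $S_{j+1}\subseteq S_j$. If $\tau\in S_k$ and $\varphi(\tau)>2\varphi_*$, then $E_k$ gives

$$\widehat\varphi_k(\tau)>2\varphi_*-\gamma_k\ge\varphi_*+3\gamma_k,$$

so $\tau\notin B_k$. On the rest of $S_k$, which includes $B_k$ and $S_{k+1}$, both estimates are accurate to $\gamma_k$.

Define

$$G_k=\{\tau\in\mathcal T:\ \varphi_*\le\varphi(\tau)\le\varphi_*+2\gamma_k,\ U(\tau)\le b_k\}.$$

We show by induction that $G_k\subseteq R_k$. We have $G_1\subseteq S_1$, and for $k>1$, $G_k\subseteq G_{k-1}\subseteq R_{k-1}\subseteq S_k$. Accuracy to $\gamma_k$ then places $G_k$ in $R_k$.

Next, $G_k$ is nonempty. This is clear if $b_k=1$. Otherwise, since the estimates take finitely many values, $b_k$ was attained in some epoch by a rule with $\varphi\ge\varphi_*$ and $U\le b_k$. A trimming of that rule lies in $G_k$.

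Every rule in $R_k$ has $\varphi\in[\varphi_*-2\gamma_k,\varphi_*+4\gamma_k]$. It has a trimming with $\varphi=\varphi_*-3\gamma_k$, which belongs to $Q_{k+1}$ and omits mass at most $7\gamma_k$. Each transmission set in $S_{k+1}$ is contained in one from $R_k$, so the first claim follows.

We now show that

$$b_k\le U_*(\varphi_*+2\gamma_k)+2\gamma_k.\tag{8}$$

This is trivial if $\varphi_*+2\gamma_k>1$. Otherwise take any $\tau$ with $\varphi(\tau)=\varphi_*+2\gamma_k$. If $U(\tau)>b_{k-1}$, then $b_k\le U(\tau)$. If not, then $\tau\in S_k$, because either $k=1$ or $\tau\in G_{k-1}$. Accuracy shows that $\tau$ enters the minimum defining $b_k$, so $b_k\le U(\tau)+2\gamma_k$. Taking the infimum gives (8).

Finally, $U\le b_k+2\gamma_k$ on $R_k$, and hence on $Q_{k+1}$ by Lemma 1. The bounds on $\varphi$ follow from the definition of $Q_{k+1}$. □

**Theorem 6.** *Given*

1) *i.i.d. observations and a decision function satisfying (A1) and (A2);*
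2) *either of the losses (1) and (2);*
3) *any $\varphi_*,\delta\in(0,1)$, with*

$$r_t=\sqrt{\frac{d\log(e+t/d)+\log(1/\delta)}{t}};$$

*Algorithm 1, for an absolute constant $C$,*

1) *nearly fills the channel without overloading it, i.e.,*

$$\varphi_*-Cr_t\le\varphi(\tau_t)\le a_t\le\varphi_*;\tag{9}$$

2) *installs rules of nearly globally minimal risk, i.e.,*

$$U(\tau_t)\le U_*(\varphi_*+Cr_t)+Cr_t.\tag{10}$$

*Both bounds hold for all $t\ge1$ simultaneously with probability at least $1-\delta$. Almost surely, they hold for all but finitely many $t$.*

*Proof.* We first study a single run.

*1. Accuracy in one epoch.* Whatever happened before epoch $k$, Lemmas 2–4 all succeed in it except with probability $13\varepsilon\le\delta\gamma_k$. When they succeed, $F_k$ holds.

If in addition $E_1,\dots,E_{k-1}$ hold, so does $E_k$. For $k=1$, (5) gives $V(\tau)\le5\varphi(\tau)/\varphi_*$. For $k>1$, Lemma 3, Lemma 5 and (5) give

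$$V(\tau)\le23+7m_k\gamma_{k-1}=37\qquad(\tau\in S_k).$$

In both cases Lemma 4 implies $E_k$.

*2. Survival of a run.* While all these events hold, step 4 never restarts. Indeed, $Q_{k+1}$ is nonempty, and the true pair lies in each intersection tested. Since $\sum_k\gamma_k\le1/2$, each run has conditional probability at least $1-\delta/2$ of lasting forever with all $E_k$ true. In particular, almost surely some run lasts forever.

*3. Correctness of the last run.* By step 1 and the Borel–Cantelli lemma, almost surely only finitely many $F_k$ fail in each run. Suppose that $E_j$ fails in the last run, at a rule $\tau\in S_j$. Then $(\varphi(\tau),U(\tau))$ is at a positive distance from the closed set $\mathcal E_j(\tau)$. For large $k$, all of $\mathcal F_k(\tau)$ lies within $2\sqrt{\gamma_k}$ of this pair. The two sets are then disjoint, which forces a restart, a contradiction. So almost surely every $E_j$ holds in the last run.

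*4. Bounds within an epoch.* In a run where all $E_j$ hold, epoch $k$ installs only rules from $Q_k$. For $k>1$, Lemma 5 gives

$$\varphi_*-10\gamma_k\le\varphi(\tau_t)\le\varphi_*-2\gamma_k,\qquad U(\tau_t)\le U_*(\varphi_*+4\gamma_k)+8\gamma_k.$$

The silent rule satisfies the same bounds for $k=1$. Also $a_t\le\varphi(\tau_t)+\gamma_k\le\varphi_*$.

*5. Convergence rate.* If the $t$th slot of the run lies in epoch $k$, then

$$t\le3\sum_{j\le k}m_j^2H_j\le4H_k/\gamma_k^2.$$

Either $\gamma_k^2\le d/t$, or $\log m_k\le\frac12\log(t/d)$ and (7) applies. In both cases $\gamma_k\le C_1r_t$ with $C_1$ absolute. By monotonicity of $U_*$ and step 2 for the first run, this proves the assertion for all $t$.

If the last run starts after slot $t_0$, then $r_{t-t_0}\le\sqrt2\,r_t$ for $t>2t_0$. Step 3 now gives the almost-sure assertion. □

The right side of (10) reflects how the optimal risk depends on the bandwidth. To quantify this, let

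$$\kappa=\sup_{h>0}\frac{U_*(\varphi_*+h)-U_*(\varphi_*)}{h}.$$

**Corollary 7.** *Whenever (10) holds,*

$$U(\tau_t)\le U_*(\varphi_*)+C(1+\kappa)r_t.\tag{11}$$

*Moreover:*

1) *For the loss (2), $\kappa\le1/(1-\varphi_*)$ always.*
2) *For the loss (1) and every $P$ satisfying (A1), $\kappa<\infty$ for Lebesgue-almost every $\varphi_*$. For all but countably many $\varphi_*$, $\limsup_tU(\tau_t)\le U_*(\varphi_*)$ almost surely.*
3) *Take the loss (1), linear rules and a continuous, compactly supported feature density. Suppose that the density $\psi(\tau)$ of the score at $\eta_0$ is positive whenever $\varphi(\tau)=\varphi_*$. Then $\kappa<\infty$. Almost surely, the distance from $\tau_t$ to the set of global minimizers tends to zero, and*

$$\lim_{t\to\infty}\Big[\nabla U(\tau_t)+\frac{\partial_{\eta_0}U(\tau_t)}{\psi(\tau_t)}\nabla\varphi(\tau_t)\Big]=0.\tag{12}$$

*Proof.* Inequality (11) is immediate. Under (2), lowering $\eta_0$ so as to add mass $h\le1-\varphi_*$ adds $h/2$ to the risk. For larger $h$, the numerator of $\kappa$ is at most 1. This proves the first claim. The second holds because a bounded monotone function has a finite derivative almost everywhere and at most countably many jumps.

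For the third claim, $\varphi$ is continuously differentiable and $\psi=-\partial_{\eta_0}\varphi$. To see this, integrate first along a coordinate in which $\theta$ is nonzero. The risk is continuously differentiable by dominated convergence, since (1) is locally Lipschitz in $\tau$ and smooth off the null events $u=\eta_i$.

By compactness, there are $\psi_0>0$ and $h_0\in(0,1-\varphi_*)$ with $\psi\ge\psi_0$ on $\{|\varphi-\varphi_*|\le h_0\}$. Adding mass $h\le h_0$ thus requires lowering $\eta_0$ by at most $h/\psi_0$, which raises $U$ by no more than that. So $\kappa\le\max\{1/\psi_0,1/h_0\}$. By (9) and (11), every limit point of $\tau_t$ in the compact set $\mathcal T$ is a global minimizer.

Projecting $\eta_1$ onto $[\eta_0,1]$ never increases (1), and $f$ is invariant under positive scaling of $\theta$. A global minimizer therefore also minimizes $U$ over all $\theta\ne0$ and all real thresholds, subject only to $\varphi=\varphi_*$. As $\psi>0$ there, Lagrange's rule shows that the bracket in (12) vanishes at it. Continuity gives (12). □

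The positivity assumption in the third claim follows from condition 5 of [1, Theorem 4], read as positivity of surface mass, when the feature set has connected interior. In that setting, each conclusion of that theorem has a stronger counterpart here. The penalized criterion tends to zero, and the constraint is attained along the whole sequence. Equation (12) gives the first-order conditions along the whole sequence, with the Lagrange multiplier in place of the penalty term. It includes the coordinate $\eta_0$, which is absent in [1].

Two modifications cover the remaining cases.

*Smooth decision functions.* Suppose that (A2) is not known, but $\Theta$ is the unit sphere of $\mathbb R^p$, $f$ is uniformly Lipschitz in $\theta$, and the scores have uniformly bounded densities. Take as cells the finest cubic grid on $[-1,1]^{p+2}$ with at most $K$ cubes. Start with $d=p+2$, and increase $d$ by one at each restart. Since $K\ge m^{4d}$, (4) holds in all late epochs of every run, and in all epochs once $d$ is large. The proof above then gives the almost-sure assertion of Theorem 6, with a random finite $d$.

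*Exceptional bandwidths.* At a jump of $U_*$, the rough estimates still give convergence, more slowly. Drop steps 2–4, and let $Q_{k+1}$ consist of one minimizer of $\widehat U_k$ subject to $|\widehat\varphi_k-\varphi_*+3\sqrt{\gamma_k}|\le\sqrt{\gamma_k}$, or of a silent rule if there is none. Almost surely $F_k$ holds for all large $k$. Every rule with $\varphi=\varphi_*-3\sqrt{\gamma_k}$ is then a candidate, so the chosen rule has

$$\varphi_*-5\sqrt{\gamma_k}\le\varphi\le\varphi_*-\sqrt{\gamma_k},\qquad U\le U_*(\varphi_*)+2\sqrt{\gamma_k}.$$

## V. Limits of Sensor-Edge Cooperation

Measure the error of an arbitrary protocol by

$$e_t=\big(U(\tau_t)-U_*(\varphi_*)\big)_++|\varphi(\tau_t)-\varphi_*|+(a_t-\varphi_*)_+.$$

For bounded $\kappa$, Algorithm 1 has $e_t=O(r_t)$ in every slot. For fixed $\delta$, this cannot be improved even on average.

**Theorem 8.** *There is an absolute $c>0$ with the following property. Let $d\ge335$, $\varphi_*\le1/2$, and*

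$$r=\sqrt{d\log(e+T/d)/T}\le c\varphi_*.$$

*Consider either*

(a) *the loss (2) and linear rules in $\mathbb R^{d-1}$; or*

(b) *the loss (1) and a suitable $f$, depending on $d$ and $T$, that satisfies (A2).*

*For every protocol, there is a law $P$ satisfying (A1) and $\kappa\le2$ under which $\frac1T\sum_{t\le T}e_t\ge cr$ with probability at least $1/2$.*

*Proof.* We hide positives in thin slabs and leave little bandwidth for finding them.

*1. The distributions.* Put $J=\lfloor d/335\rfloor$ and define $q$ by $q^2\log q=100T/J$. Then $1/q$ is within absolute factors of $r$. For small $c$, $q$ therefore exceeds $1/\varphi_*$ and any absolute constant needed below.

An observation is an *anchor* with probability $\alpha$. Otherwise it is a uniform point $v=(j,v',v'')$ of $\{1,\dots,J\}\times[0,1]^9\times[0,11]$, and $j$ is its *block*. For $w=(w_j',w_j'')_{j\le J}\in([0,1]^9\times[0,1])^J$, let

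$$g_w(v)=v''-\langle w_j',v'\rangle-w_j'',\qquad \Sigma_w=\{v:0<g_w(v)<1/q\}.$$

Every $\Sigma_w$ has probability $\sigma=(1-\alpha)/(11q)$. Choose $\alpha$ so that $\alpha+\sigma=\varphi_*$. Then $\alpha\ge\sigma\ge1/(22q)$.

Let $Y_w$ consist of $\Sigma_w$ and the anchors. Under $P_w$, the label is 1 on $Y_w$ and a fair coin elsewhere. The feature law will not depend on $w$.

*2. The rules.* In case (a), map a point of block $j$ to the 66 monomials of degree at most two in $(v',v'')$, placed in the $j$th group of coordinates. Map anchors to one further unit vector. Since $\Sigma_w=\{g_w(1/q-g_w)>0\}$, a halfspace cuts out $Y_w$. Scale these vectors into the ball of radius $1/2$ in $\mathbb R^{d-1}$, and add small, bounded, independent noise with a continuous density. This ensures (A1).

As the noise shrinks, the probability that the halfspace disagrees with $Y_w$ tends to zero. This is uniform in $w$, because the coefficients of the quadratic and the density of $g_w$ are bounded. Moving both thresholds to a common value with $\varphi=\varphi_*$ at most doubles that probability. We may thus assume $U_*(\varphi_*)\le10^{-5}\sigma$. Corollary 7 gives $\kappa\le2$, and the fair labels give $U(\tau)\ge\frac12P(A_\tau\setminus Y_w)$.

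In case (b), let $\theta$ range over the same set as $w$, and add a feature $\zeta$ uniform on $[0,1]$. Give anchors the score $(1+\zeta)/4$, and other points the score $\zeta/4+\frac34\mathbb 1[v\in\Sigma_\theta]$. The sets $\Sigma_\theta$ have VC dimension at most $p=67J$. So the sets in (A2) have at most $(2n+1)(en/p)^p$ traces on $n\ge p$ points. This is less than $2^n$ at $n=5p\le d$, which proves (A2).

The rule $(w,\frac14,\frac14)$ is feasible and has zero risk. Lowering its $\eta_0$ shows that $U_*(\varphi_*+h)\le h$ for $h\le1-\varphi_*$, so $\kappa\le2$. For an arbitrary rule, put $s=P(\Sigma_\theta\setminus\Sigma_w)\le\alpha$. Then $P(A_\tau\setminus Y_w)\le s+(\varphi(\tau)-\varphi_*)_+$, and one of three cases occurs.

- If $\eta_0>3/8$, then $\varphi_*-\varphi(\tau)\ge\alpha/2$.
- If $\eta_0\le3/8$ and $\eta_1\le5/8$, the negatives in $\Sigma_\theta$ give $U\ge3s/128$.
- If $\eta_0\le3/8$ and $\eta_1>5/8$, the anchors with $u\ge7/16$ give $U\ge\alpha/512$.

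Thus in both (a) and (b),

$$P(A_\tau\setminus Y_w)\le512\big(U(\tau)+|\varphi(\tau)-\varphi_*|\big).$$

Call slot $t$ a *mismatch* if its transmission indicator differs from $\mathbb 1[z_t\in Y_w]$. Let $\Delta_t$ be the conditional probability of a mismatch, given $w$, the past and the protocol's choices. Then

$$\Delta_t\le2P(A_{\tau_t}\setminus Y_w)+\varphi_*+a_t-2\varphi(\tau_t)\le1026\,(e_t+10^{-5}\sigma).\tag{13}$$

*3. Search in one block.* Draw $w$ uniformly. Fix a block $j$, condition on the other components of $w$, and in this step write $w$ for the remaining one. Put

$$n=T\sigma/J\in\Big[\frac{q\log q}{2200},\frac{q\log q}{1100}\Big],\qquad k=\lfloor\tfrac18\log_2q\rfloor.$$

Call the first $\lfloor n\rfloor$ points of block $j$ transmitted by time $T$ *probes*. Call the first $k$ probes lying in $\Sigma_w$ *hits*, and let $N\le k$ be the number of hits. We claim that $\Pr[N=k]\le1/16$.

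Let $P_0$ give fair labels to all of block $j$. Let $\Lambda_t(w)$ be the product of $2y$ over the hits up to time $t$, so that $\Lambda_t\le q^{1/8}$. Until one of the two caps is reached, $\Lambda_t(w)$ is the likelihood ratio of the edge's record under $P_w$ against $P_0$. For $v$ in block $j$, define

$$Z_t(v)=q\int\Lambda_t(w)\,\mathbb 1[v\in\Sigma_w]\,dw.$$

Integrating over $w''$, and then over one coordinate of $w'$, gives

$$\int\mathbb 1[v\in\Sigma_w]\,dw\le\frac1q,\qquad \int\mathbb 1[v,\tilde v\in\Sigma_w]\,dw\le\frac{2}{q^2\|v'-\tilde v'\|_\infty}.$$

In particular, $Z_0\le1$ and $Z_t\le q^{1/8}$.

A probe $\tilde v$ changes $Z_t(v)$ by $2y-1$ times an amount determined before its label is read. Under $P_0$ this sign is fair. If $\|v'-\tilde v'\|_\infty\ge q^{-1/4}$, the amount is at most $2q^{-5/8}$. By the maximal form of Azuma's inequality, the running sum of these distant increments ever exceeds 1 with probability at most $\exp(-q^{5/4}/(8n))$. The points $v$ with some closer probe occupy a fraction at most $n(2q^{-1/4})^9$ of the block. Hence, with $dv$ the uniform probability measure on the block,

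$$\mathbb E_0\int\mathbb 1[Z_t(v)>2]\,dv\le\nu:=512\,nq^{-9/4}+\exp\big(-q^{5/4}/(8n)\big).$$

Let $\beta_t(v)$ be the probability, given the record, that a point $v$ arriving in slot $t$ becomes a probe. Change the measure to $P_0$ and use $Z\le2+q^{1/8}\mathbb 1[Z>2]$. Since there are at most $n$ probes,

$$\mathbb EN\le\frac{1-\alpha}{Jq}\sum_{t\le T}\mathbb E_0\int\beta_t(v)Z_{t-1}(v)\,dv\le\frac{2n}q+11\,nq^{1/8}\nu.$$

The last term tends to zero as $q\to\infty$. For large $q$, we get $\mathbb EN\le(\log q)/550+1\le k/16$, and Markov's inequality proves the claim.

*4. Counting mismatches.* By Chernoff's bound, at least $n/2$ points of $\Sigma_w$ arrive in block $j$, except with probability $e^{-n/8}\le1/16$. Suppose that they do, and that the block has fewer than $n/4$ mismatches. Then more than $n/4\ge k$ of its slab points are transmitted, and fewer than $n/4$ of its other points. This forces $N=k$.

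So each block has fewer than $n/4$ mismatches with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half the blocks have $n/4$ or more. The total is then at least $T\sigma/8$.

The mismatches in slots with $\sum_{i\le t}\Delta_i<T\sigma/32$ have expected number at most $T\sigma/32$. They reach $T\sigma/8$ with probability at most $1/4$. Therefore $\sum_{t\le T}\Delta_t\ge T\sigma/32$ with probability at least $1/2$, and this holds for some fixed $w$. By (13), the average of $e_t$ is then at least $2\cdot10^{-5}\sigma\ge cr$. □

The pilots cannot be dispensed with either. The argument is a change of measure of the kind familiar from bandit theory [15].

**Proposition 9.** *Let $\varphi_*<1/2$, and take either loss with linear rules on $[-1,1]$. No protocol that almost surely uses finitely many pilots achieves $\varphi(\tau_t)\to\varphi_*$ and $\limsup_tU(\tau_t)\le U_*(\varphi_*)$ almost surely for all laws with a continuous feature density.*

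*Proof.* Let $x$ have density $1-|x|$, and let $P(y=1\mid x)$ equal $p_+$ for $x>0$ and $p_-$ for $x<0$. A feasible rule with $\theta=\pm1$ transmits only points of that sign. Its least risk is a function $\Psi(p_\pm)$ with $0<\Psi(p)\le1-p$ on $(0,1)$. Choose $p_+,p'\in(0,1)$ with $\Psi(p')<\Psi(p_+)<\Psi(1/2)$. Let $P$ and $P'$ have $p_-=1/2$ and $p_-=p'$, respectively.

By compactness and continuity, convergence under $P$ forces $\theta_t=1$ and $\eta_{0,t}>1/2$ eventually. So for some $n$, the following event $\Omega$ has positive probability: eventually $\theta_t=1$, and at most $n$ points with $x<0$ are ever transmitted. The two laws differ only in the labels of those points, whence $P'(\Omega)\ge\min\{p',1-p'\}^nP(\Omega)>0$. But convergence under $P'$ forces $\theta_t=-1$ eventually. □

## VI. Conclusions

The sensor-edge problem of [1] can be solved globally, along the whole sequence of installed rules, and within the bandwidth limit in every slot. For bounded $\kappa$, the minimax rate over families of dimension $d$ is $\sqrt{d\log(t/d)/t}$ for both losses. For the classification error, linear rules already require this rate. We have not proved that it is necessary for linear rules with the loss (1), and we make no claim of computational efficiency at the edge.
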